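# On the Failure of Leadership Emergence in Like-Minded Groups on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion-leadership model of Alutto, Zino, Johansson and Fontan, the stubbornness of each agent in a Friedkin–Johnsen dynamics follows a replicator equation, and sufficient conditions are known for an agent to emerge as a leader. We ask whether these can be completed into a classification of all agents when the network is connected and undirected and all initial opinions are positive. For almost all parameters such a group has exactly one stable equilibrium, which suggests a classification. We construct groups of three agents for which it is wrong. From an open set of initial leadership levels, the solution approaches a stable cycle on which one agent's leadership swings between nearly 0 and nearly 1, while that of the equilibrium's only leader stays near 0. Such cycles survive small perturbations and occur on every sufficiently large unweighted complete graph. With four agents, a follower of the stable equilibrium can emerge as the only leader. The example is minimal in this setting: for almost all parameters and all interior initial leadership levels, we prove convergence unless some agent faces sufficiently distant opinions on both sides. This requires three agents, and our example has just one such agent.

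## I. Introduction

Models of opinion formation are usually understood through their equilibria. For the Friedkin–Johnsen model [1] and its continuous-time version [2] this is justified, since the dynamics is linear and an exponentially stable equilibrium attracts every solution. Once susceptibility to influence itself reacts to the discussion, the justification has to be supplied anew.

Alutto, Zino, Johansson and Fontan [3] interpret resistance to influence as leadership and let it evolve by a replicator equation that rewards conviction and penalizes disagreement. They describe the equilibria and ask whether leaders and followers can be identified in advance. Their first theorem shows that an agent with enough conviction and initial leadership becomes a leader, whatever the others do later. This leaves many agents unclassified, while the simulations in [3] all settle at an equilibrium. The natural improvement would be a convergence theorem that assigns a final role to everyone.

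Related models point both ways. Sufficient conditions for convergence under a different leadership law are given in [4], and convergence holds for concatenated Friedkin–Johnsen models whose stubbornness responds to votes [5]. On the other hand, periodic solutions were recently found for heterogeneous Hegselmann–Krause dynamics [6], [7], where time is discrete and links switch and need not be reciprocated. We know of no published result that settles the question for the model of [3] on undirected networks.

We consider a fixed, connected, undirected network whose agents all hold positive opinions, and obtain the following results.

- For almost all parameters there is exactly one stable equilibrium (Proposition 1). It attracts all solutions with interior initial leadership if no agent is *flanked*, that is, faced with initial opinions beyond their tolerance on both sides (Theorem 1).
- Our main result is that one flanked agent among three can destroy convergence (Theorem 2). An open set of initial leadership levels then leads to a large stable oscillation, and nobody emerges as a leader.
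- The same happens, for suitable parameters, on all large unweighted complete graphs (Corollary 1). With four agents, the stable equilibrium can name the wrong permanent leader (Corollary 2).

Section II recalls the model. Section III studies its equilibria and proves the convergence theorem. Section IV contains the construction, and Section V concludes.

## II. Leadership-opinion Model

### A. State variables and dynamics

Agent $i\in\{1,\dots,n\}$ has an opinion $x_i$, a leadership level $y_i\in[0,1]$, an initial opinion $b_i$ and a conviction parameter $\rho_i=r_i^2$ with $r_i>0$. For a row-stochastic matrix $W$, put
$$s_i(x)=\sum_jW_{ij}x_j,\qquad h_i(x)=\rho_ix_i^2-(x_i-s_i(x))^2 .$$
The model of [3] is
$$\dot x_i=(1-y_i)(s_i-x_i)-y_i(x_i-b_i),\qquad \dot y_i=y_i(1-y_i)h_i,\tag{1}$$
with $x(0)=b$. Stability always refers to (1) with $b$ held fixed. Agent $i$ *emerges as a leader* if $y_i(t)\to1$. The *leaders* of an equilibrium are the agents with $y_i=1$, and the other agents are its *followers*.

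### B. Like-minded groups and flanked agents

**Assumption 1.** The matrix $W$ is irreducible, there are $d_i>0$ with $d_iW_{ij}=d_jW_{ji}$ for all $i,j$, and $b\in(0,1]^n$.

Thus $W$ is the normalized adjacency matrix of a connected undirected graph, possibly with weights and self-loops. Let $L=\min_ib_i$ and $H=\max_ib_i$. We work in $\mathcal D=[L,H]^n\times[0,1]^n$, which is positively invariant because $\dot x_i+x_i$ is a convex combination of $s_i$ and $b_i$.

An agent holding the opinion $b_i$ has $h_i\ge0$ exactly when $|s_i-b_i|\le r_ib_i$. We call agent $i$ *flanked* if the group extends beyond this interval on both sides:
$$L<(1-r_i)b_i\quad\text{and}\quad(1+r_i)b_i<H .$$
An agent with $\rho_i\ge1$, or with $b_i\in\{L,H\}$, is never flanked.

## III. General results on the model

Call an equilibrium *Nash* if $y_i>0$ and $h_i\ge0$ for all $i$. At an equilibrium, $y_i=0$ implies $h_i=\rho_ix_i^2>0$. So any other equilibrium has an agent with $y_i=0$ and $h_i>0$, or with $y_i=1$ and $h_i<0$. It is unstable, because no solution with $y_i\in(0,1)$ can remain near it. A Nash equilibrium is *nondegenerate* if it has at least one leader and $h_i>0$ for every leader.

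Write $\theta_i=s_i/x_i-1$, so that $h_i\ge0$ means $|\theta_i|\le r_i$. At an equilibrium with $y>0$, each agent satisfies one of the following:
$$x_i=b_i,\ \ y_i=1;\qquad\text{or}\qquad x_i\ne b_i,\ \ \theta_i=r_i\operatorname{sgn}(x_i-b_i),\ \ \frac{y_i}{1-y_i}=\frac{s_i-x_i}{x_i-b_i}.\tag{2}$$
In particular, $x$ determines $y$. The next lemma uses the ratio argument familiar from nonlinear Perron–Frobenius theory.

**Lemma 1.** *Under Assumption 1, let $(x,y)$ and $(x^*,y^*)$ be equilibria with $y,y^*>0$. Suppose that $h_i(x)\ge0$ and $h_i(x^*)\ge0$ whenever $x_i\ne x_i^*$. If they have a common leader, or if one is a nondegenerate Nash equilibrium, then they coincide.*

*Proof.* Otherwise, by symmetry, we may assume $\lambda=\max_ix_i/x_i^*>1$. Let $i$ attain the maximum. Either $x_i>b_i$ or $x_i^*<b_i$, so (2) gives $\theta_i\ge\theta_i^*$, that is, $s_i(x)\ge\lambda s_i(x^*)$. Hence every neighbor of $i$ attains the maximum, and $x=\lambda x^*$ by irreducibility. This excludes a common leader. Moreover $h_j(x)=\lambda^2h_j(x^*)$ for all $j$, so a leader with $h_j>0$ in one equilibrium would be a common leader. ∎

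**Proposition 1.** *Let Assumption 1 hold.*

*(i) For each $W$ and almost all $(\rho,b)$, a nondegenerate Nash equilibrium exists.*

*(ii) If one exists, it is exponentially stable and every other equilibrium is unstable. Moreover, only finitely many equilibria have $y>0$.*

*Proof.* (i) Let $T_i(x)$ be the point closest to $b_i$ in the interval $\{v>0:|v-s_i(x)|\le r_iv\}$. It lies between $b_i$ and $s_i(x)$, so the continuous map $T$ has a fixed point in $[L,H]^n$. Through (2), this gives a Nash equilibrium.

With $\mathcal F=\{i:h_i=0\}$ we have
$$\big(\operatorname{diag}(1\pm r_i)-W_{\mathcal F\mathcal F}\big)x_{\mathcal F}=W_{\mathcal F\mathcal F^c}\,b_{\mathcal F^c}$$
for some choice of signs. For almost all $r$, the finitely many matrices that can occur on the left are invertible. Then $\mathcal F^c\neq\emptyset$, since $x\ne0$, so there is a leader. A leader in $\mathcal F$ would place $b$ on one of finitely many hyperplanes.

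(ii) By Lemma 1 there is no second Nash equilibrium. An equilibrium with $y>0$ and no leader would be Nash, so none exists. By Lemma 1 again, each nonempty leader set belongs to at most one equilibrium with $y>0$.

For stability, suppose that the Jacobian has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. The equations of a leader decouple and have eigenvalues $-1$ and $-h_i$, so the eigenvector vanishes on leaders. Let $\xi$ be its opinion part. For a follower, let $\zeta_i$ be its component along $\ln(y_i/(1-y_i))$. With $\psi_i=(W\xi)_i-(1+\theta_i)\xi_i$, linearization gives
$$(\lambda+y_ib_i/x_i)\xi_i=(1-y_i)(\psi_i-\theta_ix_i\zeta_i),\qquad\lambda\zeta_i=-2\theta_ix_i\psi_i .$$
Eliminate $\zeta_i$ and evaluate $\sum_id_i\bar\xi_i\psi_i$ using the symmetry of $d_iW_{ij}$. This yields
$$\frac12\sum_{i,j}d_iW_{ij}x_ix_j\Big|\frac{\xi_i}{x_i}-\frac{\xi_j}{x_j}\Big|^2+\lambda\sum_{i:\,y_i<1}\frac{d_i(\lambda+y_ib_i/x_i)}{(1-y_i)(\lambda+2\rho_ix_i^2)}|\xi_i|^2=0 .$$
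Each fraction in the second sum has positive real part. If $\lambda\neq0$, dividing by $\lambda$ and taking real parts gives $\xi=0$. If $\lambda=0$, then $\xi$ is a multiple of $x$ that vanishes at a leader, so again $\xi=0$. Then $\zeta=0$ as well, a contradiction. ∎

For a global result we show that unflanked agents have counterclockwise input-output dynamics in the sense of Angeli [8]. The storage function is a minimum over an auxiliary quadratic weight, a device borrowed from half-quadratic regularization [9].

**Lemma 2.** *Under Assumption 1, let agent $i$ be unflanked. There is a locally Lipschitz function $S_i\ge0$ on $[L,H]\times(0,1)$, tending uniformly to $\infty$ as $y_i\to0$, with the following property. Along every solution of (1) in $\mathcal D$ with $y_i\in(0,1)$, at almost every time,*
$$D_i:=(s_i-x_i)\dot x_i-\tfrac{d}{dt}S_i(x_i,y_i)\ge0,$$
*with equality only if $\dot x_i=\dot y_i=0$.*

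*Proof.* Drop the index. Put $u=x-b$, $e=s-x$, $w=y/(1-y)$ and $R(u)=r\max\{L,\min\{b+u,H\}\}$. Then
$$\dot u=\frac{e-wu}{1+w},\qquad\dot w=w\big(R(u)^2-e^2\big).$$
For $\omega>0$ let
$$F(\omega,w)=\int_\omega^w\frac{\nu-\omega}{2\omega\nu(1+\nu)}\,d\nu\ge0 .$$
For fixed $\omega$, expanding gives
$$Q:=e\dot u-\frac d{dt}\Big[\frac{\omega u^2}2+F\Big]=\frac{(w+\omega)(e-\omega u)^2+(w-\omega)\big(\omega^2u^2-R(u)^2\big)}{2\omega(1+w)}.\tag{3}$$

The functions $R(\pm U)/U$ decrease strictly from $\infty$ to $0$ on $U>0$. Let $U_\pm(\omega)$ solve $\omega U=R(\pm U)$, so that $rL/\omega\le U_-\le U_+\le rH/\omega$. Define
$$\Psi_\pm(\omega)=\frac12\int_\omega^\infty U_\pm(\nu)^2\,d\nu,\qquad S_\pm(u,w)=\min_{\omega>0}\Big[\frac{\omega u^2}2+F(\omega,w)+\Psi_\pm(\omega)\Big].$$
The $\omega$-derivative of the bracket, multiplied by $2\omega^2$, is
$$\omega^2\big(u^2-U_\pm(\omega)^2\big)-\ln\frac{1+w}{1+\omega}.\tag{4}$$
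For bounded $w$, the minimizers therefore stay in a compact subset of $(0,\infty)$, and $S_\pm$ is locally Lipschitz. At almost every time, its derivative is obtained by freezing $\omega$ at any minimizer.

By (4), at a minimizer $w-\omega$ has the same sign as $\omega|u|-R(\pm|u|)$. If $\pm u\ge0$, then (3) gives $Q\ge0$, and equality forces $w=\omega$, $e=wu$ and $|e|=R(u)$. So $S_+$ has the required property where $u\ge0$, and $S_-$ has it where $u\le0$. It remains to cross $u=0$.

*Case 1: $(1-r)b\le L$.* Let $J(w)=S_+(0,w)-S_-(0,w)\ge0$. Take $S=S_+$ for $u\ge0$ and $S=S_-+J$ for $u<0$.

Since $\Psi_+-\Psi_-$ is nonincreasing, the minimizers at $u=0$ can be chosen with $\omega_+\ge\omega_-$, and (4) gives $\omega_->w$. Thus, almost everywhere,
$$J'=\frac{\omega_+^{-1}-\omega_-^{-1}}{2(1+w)}\in\Big[-\frac1{2w(1+w)},\,0\Big].$$
For $u<0$ we have $e+R(u)=s-(1-r)x\ge0$. If $e\le R(u)$, then $\dot J\le0$. If $e>R(u)$, then (3) gives $Q\ge e^2/(2(1+w))>\dot J$.

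*Case 2: $(1+r)b\ge H$ and $r<1$.* Take $S=S_-$ for $u\le0$. For $u>0$, define $S$ like $S_-$ but with the $C^1$ function $F(\omega,\min\{w,\omega\})$ in place of $F$. The definitions agree at $u=0$, where all minimizers exceed $w$.

Let $u>0$ and let $\omega$ be a minimizer. If $\omega>w$, then $\omega u<R(-u)\le R(u)$, so $Q>0$ by (3). If $\omega\le w$, then
$$wu\ge\omega u=R(-u)>rb-u\ge H-x\ge e,$$
and so $e\dot u-\dot S=(e-\omega u)(e-wu)/(1+w)>0$.

In both cases $S\ge\inf_\omega[F(\omega,\min\{w,\omega\})+r^2L^2/(2\omega)]$. This tends to $\infty$ as $w\to0$, as one sees by separating $\omega\le\sqrt w$ from $\omega>\sqrt w$. ∎

**Theorem 1.** *Under Assumption 1, let $(x^*,y^*)$ be a nondegenerate Nash equilibrium and let $x(0)=b$. Suppose that $y_i(0)\in(0,1)$ for every unflanked agent and $y_i(0)=y_i^*=1$ for every flanked agent. Then the solution converges to $(x^*,y^*)$. In particular, if no agent is flanked, this holds for all $y(0)\in(0,1)^n$.*

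*Proof.* Flanked agents do not move. With the sums over a single index restricted to unflanked agents, the function
$$V=\frac14\sum_{i,j}d_iW_{ij}(x_i-x_j)^2+\sum_id_iS_i\ge0$$
satisfies $\dot V=-\sum_id_iD_i$. Hence $y$ stays away from $0$ and each $D_i$ is integrable.

A complete solution in the limit set is a locally uniform limit of time shifts. If $y_i\equiv1$ on it, boundedness gives $x_i\equiv b_i$. Otherwise $y_i\in(0,1)$ on it, and by continuity of $S_i$ the integral of $D_i$ over each bounded interval vanishes. Lemma 2 then gives $\dot x_i=\dot y_i=0$.

The limit set is thus a connected set of equilibria with $y>0$, and by Proposition 1 it is a single point. There $h_i\ge0$ for unflanked agents, since they started with $y_i(0)\in(0,1)$, while $x_i=b_i=x_i^*$ for flanked agents. Lemma 1 completes the proof. ∎

**Remark 1.** Under Assumption 1, for almost all parameters and all interior $y(0)$, Theorem 1 classifies every agent if $n=2$ or if all $\rho_i\ge1$.

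**Remark 2.** We do not use the follower criterion [3, Theorem 2], which needs a further hypothesis. Take two agents with $W_{12}=W_{21}=1$, $b_1=b_2=-0.1$, $\rho=(10^4,0.5)$ and $y(0)=(0.99,0.5)$. Its conditions hold for agent 2 with $m_2=1$ and $\varepsilon=0.05$ in its notation. Yet the opinions are constant and $y_2\to1$.

Proposition 1 holds whether or not agents are flanked, so one might expect Theorem 1 to do so too. The next section shows that it does not.

## IV. Failure of leadership emergence

### A. A group of three agents

Let $n=3$ and $W=\mathbf 1\pi^\top$, where $\pi$ is a positive probability vector. This matrix satisfies Assumption 1 with $d=\pi$. Everyone observes the same average $m=\pi^\top x$, and
$$\dot x_i=m-x_i+y_i(b_i-m),\qquad\dot m=\sum_i\pi_iy_i(b_i-m).\tag{5}$$
The data are given in Table I, where $\beta=1/8$ and $\kappa=K^2/2$. We first choose the constants $\mu,\gamma,K>0$, and then take $\epsilon>0$ small.

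**Table I.** Parameters of the example.

| Agent | $b_i$ | $r_i$ | $\pi_i/\pi_3$ |
|---|---|---|---|
| 1 | $1$ | $1/2$ | $\epsilon^2+\mu\kappa\epsilon^8$ |
| 2 | $\beta$ | $\sqrt\gamma\,\epsilon^3$ | $\kappa\epsilon^5/\sqrt\gamma$ |
| 3 | $\epsilon^6$ | $\epsilon^2/(1-\epsilon^2)$ | $1$ |

On $0<m<1/2$, introduce coordinates $a=(m,p,\eta)$ and $q=(q_1,q_2,q_3)$ by
$$\begin{gathered}y_3=\epsilon^2-\epsilon^6p,\qquad y_2=r_2\eta,\\ x_1=2m-\epsilon^6q_1,\qquad y_1(1-m)=m-\epsilon^6q_2,\qquad x_2=m+r_2q_3 .\end{gathered}\tag{6}$$
Put $Z=\kappa\mu m+\kappa q_3-q_1$. The identity $\sum_i\pi_i(x_i-m)=0$ gives $x_3-m=-\epsilon^2m-\epsilon^8Z+O(\epsilon^{14})$. The payoff differences are therefore
$$\begin{aligned}
h_1&=\tfrac14(2m-x_1)(3x_1-2m)=\epsilon^6[mq_1+O(\epsilon)],\\
h_2&=\gamma\epsilon^6[m^2-q_3^2+O(\epsilon)],\\
h_3&=(1+r_3)(x_3-m+\epsilon^2m)(r_3x_3-x_3+m)=-2\epsilon^{10}[mZ+O(\epsilon)].
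\end{aligned}$$
Substituting in (1) and (5), we obtain
$$\begin{aligned}
\dot m&=\epsilon^6[pm+O(\epsilon)],&\dot q_1&=q_2-q_1+2pm+O(\epsilon),\\
\dot p&=\epsilon^6[2mZ+O(\epsilon)],&\dot q_2&=\tfrac m{1-m}\big(p-m(1-2m)q_1\big)+O(\epsilon),\\
\dot\eta&=\epsilon^6[\gamma\eta(m^2-q_3^2)+O(\epsilon)],\quad&\dot q_3&=\eta(\beta-m)-q_3+O(\epsilon).
\end{aligned}\tag{7}$$
Each remainder is $\epsilon$ times a function that is smooth in $(a,q,\epsilon)$ up to $\epsilon=0$.

At $\epsilon=0$ the equations for $q$ read $\dot q=B(a)(q-\varphi(a))$. The matrix $B(a)$ is Hurwitz: it consists of the entry $-1$ and a $2\times2$ block with trace $-1$ and determinant $m^2(1-2m)/(1-m)>0$. The rest point has $\varphi_1=p/(m(1-2m))$ and $\varphi_3=\eta(\beta-m)$. In the slow time $T=\epsilon^6t$, the reduced system is
$$\begin{aligned}
m'&=pm,\\
p'&=K^2m\big(\mu m+\eta(\beta-m)\big)-\frac{2p}{1-2m},\\
\eta'&=\gamma\eta P,\qquad P:=m^2-\eta^2(m-\beta)^2 .
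\end{aligned}\tag{8}$$

**Remark 3.** System (8) works like a swing. Agent 3 gives the average opinion inertia, and agent 1 supplies friction. Agent 2 is a spring whose stiffness is its leadership. Since conviction pays more at high opinions, this spring stiffens far above $\beta$ and slackens a shorter distance below $\beta$, which feeds energy into the motion.

### B. Existence of an attracting cycle

We call a periodic orbit *stable* if all its nontrivial Floquet multipliers lie in the open unit disc. We use the following averaging theorem [10, Theorem 4.1.1]. Let $dz/d\phi=\sigma G(z,\phi,\sigma)$, with $G$ smooth and $2\pi$-periodic in $\phi$. Suppose that the $\phi$-mean of $G(z,\phi,0)$ has a zero $z_*$ with Hurwitz Jacobian. Then for small $\sigma>0$ there is an exponentially stable $2\pi$-periodic solution $z_*+O(\sigma)$.

**Lemma 3.** *For every $\delta_0\in(0,1/8)$ there are $\mu\in(0,1)$ and $\gamma,K>0$ such that (8) has a stable periodic orbit $\Gamma$ in $\{0<m<1/2,\ \eta>0\}$. On $\Gamma$ we have $\min m<\delta_0$ and $\max m>1/2-\delta_0$, and the time average of $m^2$ is less than $\delta_0$.*

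*Proof.* We average the system for large $K$, prescribe a zero of the averaged field, and then show that this zero is stable.

*Step 1: averaging.* Set $p=Kv$, $d\tau=Km\,dT$, $k=\eta-\mu$ and $c=\eta\beta/k$, and work where $k>0$. Then
$$\frac{dm}{d\tau}=v,\qquad\frac{dv}{d\tau}=-k(m-c)-\frac{2v}K\Big(\frac1m+\frac1{1/2-m}\Big),\qquad\frac{d\eta}{d\tau}=\frac{\gamma\eta P}{Km}.$$
Use the coordinates $(\eta,M,\phi)$ defined by
$$m=c+A\cos\phi,\qquad v=-\sqrt k\,A\sin\phi,\qquad M=c+A,\qquad A>0 .$$
Then $d\phi/d\tau=\sqrt k+O(1/K)$. The energy $E=v^2+km^2-2\eta\beta m=kM^2-2\eta\beta M$ satisfies
$$K\frac{dE}{d\tau}=\gamma\eta(m-2\beta)P-4v^2\Big(\frac1m+\frac1{1/2-m}\Big).$$

Write $\langle\cdot\rangle$ for the mean over $\phi$, and put
$$g=\sqrt{M(2c-M)},\qquad\tilde g=\sqrt{(1/2-M)(1/2+M-2c)} .$$
We have $\langle1/m\rangle=1/g$. Since $v^2=k(2cm-m^2-g^2)$, it follows that $\langle v^2/m\rangle=k(c-g)$. Likewise $\langle v^2/(1/2-m)\rangle=k(1/2-c-\tilde g)$. Define
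$$\Phi=\langle P/m\rangle=c-\eta^2\Big(c-2\beta+\frac{\beta^2}g\Big),\qquad N=\langle(m-2\beta)P\rangle .$$
With $\phi$ as the independent variable, the averaged field for $(\eta,M)$ is $(X,Y)/(K\sqrt k)$, where
$$X=\gamma\eta\Phi,\qquad Y=\frac{\gamma\eta N-4k(1/2-g-\tilde g)-(M^2-2\beta M)X}{2kA}.\tag{9}$$

*Step 2: a zero.* Prescribe the range $[\ell,M]$ of the oscillation, with $\ell>0$ near $0$ and $M<1/2$ near $1/2$. This fixes $c=(M+\ell)/2>\beta$ and $g=\sqrt{\ell M}$. Choose successively
$$\eta=\Big(\frac c{c-2\beta+\beta^2/g}\Big)^{1/2},\qquad\mu=\eta\Big(1-\frac\beta c\Big),\qquad\gamma=\frac{4k(1/2-g-\tilde g)}{\eta N}.$$
As $(\ell,M)\to(0,1/2)$, we have $\eta\to0$ and $m\to(1+\cos\phi)/4$, so
$$N\to\big\langle(m-\tfrac14)m^2\big\rangle=\tfrac1{64}\big\langle\cos\phi\,(1+\cos\phi)^2\big\rangle=\tfrac1{64}>0 .$$
Fix $\ell$ so small that $\ell<\delta_0$, $cg<\delta_0$, $\eta<1$ and $N>1/128$ for all $M$ near $1/2$. Then $0<\mu<1$ and $\gamma>0$, and $(\eta,M)$ is a zero of (9).

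*Step 3: stability.* Let $M\uparrow1/2$ with $\ell$ fixed. Then $\tilde g\to0$, while $\eta,\mu,\gamma,k,A,g$ have finite positive limits. We compute the Jacobian of (9) at the zero, with $\mu$ and $\gamma$ held constant. Since $c_\eta=-\mu\beta/k^2<0$ and $\eta<1$,
$$X_\eta=\gamma\eta\Big[-\frac{2c}\eta+c_\eta\Big(1-\eta^2+\frac{\eta^2\beta^2M}{g^3}\Big)\Big]\le-2\gamma c .$$
The only term of (9) that is not smooth at $M=1/2$ is $\tilde g$. Its derivatives are $\tilde g_M=-A/\tilde g$ and $\tilde g_\eta=-(1/2-M)c_\eta/\tilde g\to0$. Hence
$$Y_M=-2/\tilde g+O(1)\to-\infty,$$
while $X_\eta$, $X_M$ and $Y_\eta$ stay bounded.

For $M$ close to $1/2$, the Jacobian therefore has negative trace and positive determinant. Fix such an $M>1/2-\delta_0$. The averaging theorem gives $\Gamma$ for all large $K$. The extremes of $m$ on $\Gamma$ are $\ell+O(1/K)$ and $M+O(1/K)$. The average of $m^2$ in the time $T$ is $\langle m\rangle/\langle1/m\rangle+O(1/K)=cg+O(1/K)$. ∎

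From now on $\mu,\gamma,K$ and $\Gamma$ are fixed, and implicit constants may depend on them.

**Proposition 2.** *For small $\epsilon>0$, system (7) has a stable periodic orbit $\Gamma_\epsilon$, which converges in slow time to $\{(a,\varphi(a)):a\in\Gamma\}$ as $\epsilon\to0$. There is a neighborhood $\mathcal U$ of $\Gamma$ such that, for each $C_0$ and all sufficiently small $\epsilon$, the orbit $\Gamma_\epsilon$ attracts $\mathcal U\times\{|q|\le C_0\}$.*

*Proof.* Since $B(a)$ is Hurwitz, Fenichel's theorem [11, Theorem 9.1] applies over a compact neighborhood of $\Gamma$. It provides a locally invariant, normally contracting graph $q=\varphi(a)+O(\epsilon)$, with the error measured in $C^1$. It also provides a neighborhood of this graph, independent of $\epsilon$, in which each solution approaches a solution on the graph exponentially, as long as the latter stays over the compact set. The initial values of $a$ of the two solutions differ by $O(\epsilon)$.

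In slow time, the flow on the graph is a $C^1$-small perturbation of (8). Its Poincaré map is thus a contraction of a fixed disc transverse to $\Gamma$. This gives $\Gamma_\epsilon$ and, after shrinking the neighborhood, $\mathcal U$. Finally, by (7), a solution with $|q|\le C_0$ reaches the fixed neighborhood of the graph in bounded time $t$, during which $a$ changes by $O(\epsilon^6)$. ∎

### C. Reaching the cycle from the initial opinions

The model requires $x(0)=b$, and this point is far from $\Gamma_\epsilon$. We reach the cycle by letting agent 1 lead until the average has been drawn to a prescribed level.

**Proposition 3.** *For small $\epsilon>0$ there is $y(0)\in(0,1)^3$ such that the solution with $x(0)=b$ converges to $\Gamma_\epsilon$.*

*Proof.* Let $(m_0,0,\eta_0)$ be a point of $\Gamma$ where $m$ is smallest, so that $m_0<1/8$. Set
$$t_0=-\frac{\ln(1-2m_0)}{2\epsilon^2},\qquad t_1=t_0+\frac1\epsilon,\qquad y_2(0)=r_2\eta_0\exp(\beta^2/2).$$
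The continuous map $(y_1(0),y_3(0))\mapsto(y_1(t_0),y_3(t_1))$ sends the unit square into itself and each side into itself. It is onto by the Poincaré–Miranda theorem [12]. Choose the initial values, necessarily interior, so that
$$y_1(t_0)=1/2,\qquad y_3(t_1)=\epsilon^2 .$$
Then $p(t_1)=0$. By Proposition 2, it suffices to show that $\eta(t_1)\to\eta_0$, $m(t_1)\to m_0$ and $q(t_1)=O(1)$.

*Step 1: agents 2 and 3.* We always have $|x_3-m|\le\pi_1+\pi_2=O(\epsilon^2)$, so $h_3=O(\epsilon^4)$. Also $h_2\le\rho_2$. On $[0,t_1]$ this gives $y_3=\epsilon^2+O(\epsilon^6(t_1-t))$ and $y_2=O(\epsilon^3)$. By (5),
$$\dot m=\pi_3\epsilon^2\big(y_1(1-m)-m\big)+O\big(\epsilon^6(1+t_1-t)\big),\tag{10}$$
$$\tfrac d{dt}(x_2-m)=-(x_2-m)-\dot m+O(\epsilon^3).\tag{11}$$
In particular, $\dot m=O(\epsilon^2)$ and $x_2-m=\beta\exp(-t)+O(\epsilon^2)$. Hence $\int_0^{t_1}h_2\,dt=-\beta^2/2+O(\epsilon^2)$, and $\eta(t_1)=\eta_0+O(\epsilon^2)$.

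*Step 2: agent 1 leads until $t_0$.* We have $m(0)=O(\epsilon^2)$, and (10) gives
$$\dot m=\epsilon^2(1-2m)-\epsilon^2(1-y_1)(1-m)+O(\epsilon^4).\tag{12}$$
So $m\le m_0+O(\epsilon^2)<1/8$ on $[0,t_0]$. Maximizing over $x_1$ shows that $h_1\le m^2/3\le m$. Hence
$$\tfrac d{dt}(x_1-y_1)=-(x_1-y_1)+(1-y_1)(m-y_1h_1)\ge-(x_1-y_1),$$
and $x_1\ge y_1$ because $x_1(0)=1$.

Whenever $y_1\ge1/2$ on $[0,t_0]$, it follows that $h_1=-\frac14(x_1-2m)(3x_1-2m)<-1/16$. Thus $y_1$ cannot return to $1/2$ from below. Since $y_1(t_0)=1/2$, we get $\ln(y_1/(1-y_1))\ge(t_0-t)/16$ on $[0,t_0]$, and so $\int_0^{t_0}(1-y_1)\,dt\le16$. Now (12) gives $m(t_0)=m_0+O(\epsilon^2)$. Consequently $m=m_0+O(\epsilon)$ on $[t_0,t_1]$.

*Step 3: relaxation.* First freeze $m=m_0$ in the equations of agent 1, and put $\bar y=m_0/(1-m_0)$. On the invariant set $[m_0,1]\times(0,1)$, the function
$$-(1-m_0)\big[\bar y\ln y_1+(1-\bar y)\ln(1-y_1)\big]+\frac14\int_{2m_0}^{x_1}(\nu-2m_0)(3\nu-2m_0)\,d\nu$$
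has compact sublevel sets and derivative $-\frac14(x_1-2m_0)^2(3x_1-2m_0)\le0$. By LaSalle's principle, $(2m_0,\bar y)$ is asymptotically stable and attracts the segment $[1/2,1]\times\{1/2\}$ uniformly.

For the true solution, put $\Delta=(2m-x_1,\ m-y_1(1-m))=\epsilon^6(q_1,q_2)$. By continuous dependence, $\Delta$ enters any fixed ball about $0$ within a bounded time after $t_0$. It satisfies exactly
$$\begin{aligned}\dot\Delta_1&=\Delta_2-\Delta_1+2\dot m,\\ \dot\Delta_2&=-\tfrac14(1-m)y_1(1-y_1)(3x_1-2m)\Delta_1+(1+y_1)\dot m .\end{aligned}$$
The first term of (10) is $-\pi_3\epsilon^2\Delta_2$. For small $\Delta$ and $\epsilon$, the coefficient matrix is therefore close to the Hurwitz $2\times2$ block of $B$ at $m_0$. In the norm given by a quadratic Lyapunov function of that block,
$$\tfrac d{dt}\|\Delta\|\le-\lambda\|\Delta\|+C\epsilon^6(1+t_1-t)$$
on a fixed ball, with $\lambda,C>0$ independent of $\epsilon$.

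The forcing is $O(\epsilon^5)$ on $[t_0,t_1]$, so $\Delta$ stays in this ball. Integration gives $\Delta(t_1)=O(\epsilon^6)$, and also $\Delta=O(\epsilon^5)$ on the second half of $[t_0,t_1]$. There $\dot m=O(\epsilon^5)$ by (10), so (11) gives $x_2(t_1)-m(t_1)=O(\epsilon^3)$. Thus $q(t_1)=O(1)$. ∎

We can now state the main result.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are data $(W,\rho,b)$ for three agents, satisfying Assumption 1 and with exactly one flanked agent, such that the following hold.*

*(i) There is a nondegenerate Nash equilibrium. It is the only stable equilibrium, and agent 2 is its only leader.*

*(ii) There is a stable periodic orbit, with $y\in(0,1)^3$, on which*
$$\min y_1<\delta,\qquad\max y_1>1-\delta,\qquad\max y_2<\delta,\qquad\max y_3<\delta .$$

*(iii) With $x(0)=b$, the equilibrium and the periodic orbit each attract a nonempty open set of initial values $y(0)\in(0,1)^3$. On the second set, no agent emerges as a leader.*

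*These properties persist under all sufficiently small perturbations of $(W,\rho,b)$ that respect Assumption 1.*

*Proof.* Use Table I with $\delta_0\le\delta/4$ and small $\epsilon$. Only agent 2 is flanked. With $m=\beta/(1-\mu r_2)$, put
$$x^*=\big(2m,\ \beta,\ (1-\epsilon^2)m\big),\qquad y^*=\Big(\frac m{1-m},\ 1,\ \frac{\epsilon^2m}{m-\epsilon^6}\Big).\tag{13}$$
Then $\pi^\top x^*=m$, the right-hand sides of (5) vanish, and $h_1=h_3=0$. Moreover $h_2=\rho_2(\beta^2-\mu^2m^2)>0$ for small $\epsilon$, because $\mu<1$. Proposition 1 gives (i).

By (6), on $\Gamma_\epsilon$ we have $y_1=m/(1-m)+O(\epsilon^6)$, $y_2=O(\epsilon^3)$ and $y_3=O(\epsilon^2)$. Lemma 3 and Proposition 2 give (ii).

Both basins of attraction are open. By Proposition 3, the basin of $\Gamma_\epsilon$ contains a point $(b,y(0))$ with interior $y(0)$. By Theorem 1, the basin of the equilibrium contains $(b,(\frac12,1,\frac12))$, and hence nearby points with interior $y(0)$. This gives (iii).

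Exponentially stable equilibria and stable periodic orbits persist under small perturbations, as do compact subsets of their basins. The equilibrium stays in the invariant face $y_2=1$, and all the inequalities used are strict. ∎

**Remark 4.** By Theorem 1, no example under Assumption 1 can combine a nondegenerate Nash equilibrium with a nonconvergent solution from interior $y(0)$ if it has fewer agents or fewer flanked agents.

### D. Complete graphs and mispredicted leaders

The unequal weights and self-loops of Table I can be removed by enlarging the group.

**Corollary 1.** *Fix $\delta\in(0,1/2)$. For all sufficiently large $n$, let $W_{ij}=1/(n-1)$ for $i\ne j$ and $W_{ii}=0$. There is a nonempty open set of $(\rho,b,y(0))$, with $b>0$, for which a nondegenerate Nash equilibrium exists but no agent emerges as a leader. The solution converges to a periodic orbit on which some $y_i$ ranges from below $\delta$ to above $1-\delta$.*

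*Proof.* Divide the agents into three classes of sizes $n_i$ with $n_i/n\to\pi_i$, and give class $i$ the values $b_i,r_i$ of Table I. States that are constant on classes follow the three-agent model with matrix $(\mathbf 1(n_1,n_2,n_3)-I)/(n-1)$. This matrix satisfies Assumption 1 with $d_i=n_i$ and tends to $\mathbf 1\pi^\top$, so Theorem 2 applies for large $n$.

It remains to show that the cycle is stable against perturbations with zero sum within a class. As $n\to\infty$, their variational equations in opinion and log-odds tend to
$$\dot\xi=-\xi+\alpha_i\zeta,\qquad\dot\zeta=\sigma_i\xi,$$
where $\alpha_i=y_i(1-y_i)(b_i-m)$ and $\sigma_i=2(\rho_ix_i-x_i+m)$ are evaluated on $\Gamma_\epsilon$. We check that these systems are exponentially stable for small $\epsilon$, which is fixed before $n$.

For $i=1$, as $\epsilon\to0$, we have $\alpha_1=m(1-2m)/(1-m)+o(1)$ and $\sigma_1=-m+o(1)$. Up to $o(1)$, the matrix moves at speed $O(\epsilon^6)$ in a compact set of Hurwitz matrices. Such a slowly varying system is exponentially stable [13, Section 9.6].

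For $i=2,3$, we have $\alpha_i=r_i(f_i+o(1))$ and $\sigma_i=-2r_i(f_i+o(1))$, where $f_2=\eta(\beta-m)$ and $f_3=-m$. The ratio $\chi=\xi/(r_i\zeta)$ obeys
$$\dot\chi=-\chi+f_i+o(1)+O(r_i^2)\chi^2 .$$
A fixed bounded interval is invariant, so there is a periodic solution. It equals $f_i+o(1)$, since $\dot f_i=o(1)$. The associated Floquet exponent is $-2r_i^2(\overline{f_i^2}+o(1))$, where the bar denotes the time average over $\Gamma$. As $\overline{f_i^2}>0$, this exponent lies in $(-1,0)$. The two exponents sum to $-1$, so both are negative.

The cycle is therefore stable in the full system. Persistence, as in Theorem 2, gives the open set. ∎

The oscillation can also make a permanent leader of an agent whom the equilibrium classifies as a follower.

**Corollary 2.** *There are data for four agents, satisfying Assumption 1, whose only stable equilibrium has agent 2 as its only leader, while for $x(0)=b$ and a nonempty open set of $y(0)\in(0,1)^4$ the only agent who emerges as a leader is agent 4.*

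*Proof.* Add an agent with $b_4=1/32$ and $\rho_4=4$, and use the weights $((1-\pi_4)\pi,\pi_4)$. In Lemma 3, take $\delta_0<3b_4^2$.

For $\pi_4=0$, the set $\Gamma_\epsilon\times\{(b_4,1)\}$ is a periodic orbit. Its two additional Floquet exponents are $-1$ and minus the time average of $h_4$. Since $h_4\ge3b_4^2-m^2$, both are negative for small $\epsilon$. This orbit attracts the solution of Proposition 3 extended by $y_4(0)=1$. For small $\pi_4>0$ it persists in the invariant face $y_4=1$, and it attracts nearby initial values with $y_4(0)<1$.

For the equilibrium, extend (13) by $x_4^*=m/3$ and $y_4^*=2m/(3(m-b_4))$, so that $h_4=0$. Here $m$ solves the linear equation stating that it is the weighted average of $x^*$, and it depends continuously on $\pi_4$ near $0$. Since $m$ is near $1/8>3b_4$, we have $y_4^*\in(0,1)$, and still $h_2>0$. Proposition 1 completes the proof. ∎

## V. Conclusion

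For like-minded agents on a connected undirected network, with generic parameters and interior initial leadership, the results of [3] extend to a full classification when no agent is flanked. They do not extend in this way to all groups with one flanked agent, even groups of three. The unique stable equilibrium may then coexist with a robust cycle on which nobody leads permanently, and with a fourth agent it may name the wrong leader.

Our construction is asymptotic. It uses widely separated conviction parameters and initial opinions, and it gives no numerical value for $\epsilon$ or for the size of the complete graph. We leave open whether like-minded agents with a common parameter $\rho<1$ can oscillate on an undirected network, and how large $H/L$ must be for a cycle to exist.
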